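# One External Data Point Prevents Model Collapse in Any Model That Learns Its Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model that is repeatedly refitted to its own samples tends to collapse. For exponential families, Jangjoo, Marsili and Roudi argued from a diffusion approximation that one external data point per generation, or a regulariser, can prevent this. We prove that the effect requires neither an exponential family, nor an invertible Fisher information, nor global optimisation. On a finite state space, it is enough that each fit cannot be improved by raising its temperature. This covers deep energy-based models trained to any stationary point, and every learning algorithm followed by temperature scaling. The bound holds at every sample size, and its long-run value does not depend on the amount of synthetic data. For maximum likelihood in exponential families we also prove the predicted stationary law, which shows that the bound is nearly sharp. Finally, we give an analytic one-parameter model without a temperature that collapses for every fixed number of external points.

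***Introduction***—. This paper asks how much external data a model needs when nearly all its training data come from its own previous version, and which property of the model determines the answer. Without external data the usual outcome is *model collapse*, in which the model stops producing part of the original distribution [1,2].

Stability has been proved under several kinds of assumption. Some results need a large enough share of real data, either near a non-degenerate optimum [3] or in categorical models [4,5]. Others let data accumulate over generations [6,7]. Vanishing shares have been treated for Gaussian estimation [8] and in the absence of sampling noise [9]. Lower bounds on the entropy have been obtained by coupling the loop to a high-entropy reservoir [10].

The work closest to ours is that of Jangjoo, Marsili and Roudi [11]. They consider an exponential family (EF)

$$f(s|\theta)=\frac{e^{\theta\cdot\phi(s)}}{Z(\theta)},\qquad \theta\in\mathbb R^d, \tag{1}$$

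refitted at each generation to $M$ of its own samples and $m$ samples from a ground truth $q$. A formal expansion for large $M$ leads them to the stationary density

$$p_{st}(\theta)\propto p_0(\theta)^{2u}\,e^{-2mD(q|\theta)}. \tag{2}$$

Here $D$ is the Kullback–Leibler divergence, $u=0$ stands for maximum likelihood (ML), and $u=1$ for maximum *a posteriori* (MAP) estimation with prior $p_0$. They conclude that a prior, or even $m=1$, can prevent collapse as $M\to\infty$. Their derivation inverts the Fisher information, and they leave singular models open.

We prove this conclusion for a much larger class. It contains every model of the form

$$f(s|\theta,v)=\frac{e^{\theta\cdot\phi(s;v)}}{Z(\theta,v)}, \tag{3}$$

where the features depend in an arbitrary way on further trainable parameters $v$. An example is a deep energy network with output weights $\theta$.

We first isolate a single inequality that the fitted model should satisfy. We then show that it rules out collapse for every $m\ge1$, with explicit bounds at finite $M$ and finite time, and we treat regularisation in the same way. Next we prove Eq. (2) for ML. We end with a model that lacks a temperature and collapses for every $m$.

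***Closed-loop learning with a trainable temperature***—. Let $s$ range over a finite set $\mathcal S$ with $K\ge2$ elements. A *model* is any closed set $\mathcal F$ of distributions on $\mathcal S$. For Eqs. (1) and (3) we take the closure of the family. Fix $M\ge1$ and $m\ge0$, and put $n=M+m$. Starting from any $f_0\in\mathcal F$, possibly random, generation $t$ proceeds as follows.

**1** Given the past, draw independent points $s^1,\dots,s^n$, of which $M$ come from $f_t$ and $m$ from $q$. Their empirical distribution $\hat f_t$ has conditional mean
$$r_t=\frac{Mf_t+mq}{n}.$$

**2** A *learner* returns some $f_{t+1}\in\mathcal F$ that is positive on these points. It may be randomised and may use the whole history.

**loop** Increase $t$ by one and return to step 1.

Let $\nu$ be a strictly positive distribution, the main example being the uniform one. Tempering $f$ relative to $\nu$ gives $f^{(\beta)}\propto f^\beta\nu^{1-\beta}$. Define

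$$\Omega_{t+1}=\frac{d}{d\beta}\sum_{i=1}^n\log f^{(\beta)}_{t+1}(s^i)\Big|_{\beta=1}=\sum_{i=1}^n\log\frac{f_{t+1}(s^i)}{\nu(s^i)}-nD(f_{t+1}|\nu). \tag{4}$$

We call the learner *calibrated* relative to $\nu$ if $\Omega_{t+1}\ge0$ at every step. The log-likelihood is concave in $\beta$, so this means that heating the fitted model does not improve it on its training set.

For uniform $\nu$, calibration says that the training cross-entropy is at most the entropy $S(f_{t+1})$. The fact that fitting a temperature equates entropy and cross-entropy was used by Braverman *et al.* [12] for a single fit. Our contribution is its consequence for the closed loop.

Call a strictly positive $\nu\in\mathcal F$ a *centre* of $\mathcal F$ if $f^{(\beta)}\in\mathcal F$ for all $f\in\mathcal F$ and $0<\beta\le1$. The following learners are calibrated.

- **ML in any model with a centre.** The uniform distribution is a centre of Eq. (3), where tempering is the map $\theta\to\beta\theta$. In an EF, every $f(\cdot|\theta)$ is a centre.
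- **Any method for Eq. (3) that stops where the likelihood is stationary in $\theta$.** Then $\Omega=0$, however $v$ was chosen.
- **The same with a penalty $\lambda\|\theta\|_2^2$ or $\lambda\|\theta\|_1$, and any separate penalty on $v$.** Stationarity under $\theta\to\beta\theta$ gives $\Omega=2\lambda\|\theta\|_2^2$ or $\Omega=\lambda\|\theta\|_1$.
- **Any learner followed by maximising the training likelihood over $\beta\in[0,1]$.** Here $\mathcal F$ is enlarged to contain the tempered distributions, and $f^{(0)}=\lim_{\beta\downarrow0}f^{(\beta)}$.

Collapse has to be measured by the time spent near degenerate distributions, because at finite $M$ an unlucky sample can always produce a degenerate fit. Let $\pi_{M,T}$ be the average of the laws of $f_0,\dots,f_{T-1}$. A *long-run law* is any weak limit $\pi$ of $\pi_{M,T}$ along a sequence with
$$M\to\infty,\qquad T/M\to\infty,$$
and with $\mathcal F$, $q$ and $m$ fixed. Such limits exist by compactness, and they include all limits of stationary laws. The loop *collapses* if a long-run law gives positive mass to distributions that vanish on a state that $q$ can produce.

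***One data point under any calibrated learner***—. The model enters our bound through one number, which measures how much it can overfit:

$$w=\sup\Big\langle\max_{f\in\mathcal F}\sum_{i=1}^n\log\frac{f(s^i)}{r(s^i)}\Big\rangle. \tag{5}$$

Brackets denote expectation. The supremum is over all $n$ and all independent $s^1,\dots,s^n$, and $r$ is the average of their laws.

Let $V$ be the pseudo-dimension of $\mathcal F$. This is the largest number of pairs $(s_j,a_j)\in\mathcal S\times\mathbb R$ such that every subset of the indices has the form $\{j:f(s_j)>a_j\}$ for some $f\in\mathcal F$. Put $\kappa=-\log\min_s\nu(s)$, which equals $\log K$ for uniform $\nu$.

**Theorem 1.** *For every model, every ground truth $q$, every learner calibrated relative to $\nu$, and all $M,T\ge1$ and $m\ge0$,*

$$\frac1T\sum_{t=0}^{T-1}\big\langle mD(q|r_t)+mD(f_t|\nu)+\Omega_{t+1}\big\rangle\le mD(q|\nu)+w+\frac{n\kappa}{T}, \tag{6}$$

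*where terms multiplied by $m$ are absent if $m=0$, and*

$$w\le\min\{K-1,\;100\,V\log K\}. \tag{7}$$

*If $m\ge1$, every long-run law satisfies*

$$\int\big[D(q|f)+D(f|\nu)\big]\,\pi(df)\le D(q|\nu)+\frac wm. \tag{8}$$

*In particular, one external point per generation prevents collapse.*

The proof is in Appendices A and B. For uniform $\nu$ the mechanism is an entropy balance. A calibrated fit loses on average at most $w/n$ of entropy to sampling noise. An external point that falls where the model has almost no mass supplies entropy of order $(\log n)/n$. Since the entropy is bounded, this can happen only in a small fraction of the generations.

This picture can be made quantitative at finite $M$. We have $D(q|\nu)+S(q)\le\kappa$, and $f_t(s)\le\epsilon$ implies $r_t(s)\le\epsilon+m/n$. For $m\ge1$ and $\epsilon+m/n<1$, Eq. (6) therefore gives

$$\frac1T\sum_{t=0}^{T-1}\big\langle q\{s:f_t(s)\le\epsilon\}\big\rangle\le\frac{\kappa+w/m+n\kappa/(mT)}{-\log(\epsilon+m/n)}. \tag{9}$$

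We illustrate the theorem with three cases.

Consider first an energy network on $N$ spins, with ReLU units, $W$ weights and $L$ layers. Such networks have pseudo-dimension $O(WL\log W)$ [13], and $-\log Z$ can be absorbed in the output bias. Hence $w=O(NWL\log W)$. This is polynomial, although there are $2^N$ states and the Fisher information is singular. For an EF, $V\le d+1$.

Consider next a model whose energy is that of an EF plus a deep network with a linear output layer. Every member of the EF is a centre, so ML is calibrated relative to all of them at once. Eq. (8) gives
$$\int D(q|f)\,\pi(df)\le\inf_{\theta}D(q|\theta)+\frac wm,$$
where the infimum is over the EF. The long-run loss thus exceeds that of the best member of the EF by at most $w/m$, even though the share of real data tends to zero.

Finally, take Eq. (3) with $m=0$ and a ridge penalty $\lambda>0$. Eq. (6) becomes
$$\frac1T\sum_{t=1}^{T}\langle\|\theta_t\|_2^2\rangle\le\frac{w+(M/T)\log K}{2\lambda}.$$
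If $\|\phi(s;v)\|_2\le b$, then $-\log f(s|\theta,v)\le\log K+2b\|\theta\|_2$. Every long-run law is therefore carried by strictly positive distributions. The same argument applies to the Lasso.

For unregularised ML the condition $m\ge1$ cannot be dropped. As in the EF case [11], every non-trivial model of the form (3) eventually loses full support when $m=0$ and ties are broken by a fixed rule (see Appendix A).

***The stationary state under ML in EF***—. Take Eq. (1) in minimal form, so that the convex hull $\mathcal X$ of $\phi(\mathcal S)$ has dimension $d$. Put $x^*=\sum_sq(s)\phi(s)$.

The Fokker–Planck calculation behind Eq. (2) does not by itself determine the long-run law, because the limiting diffusion can reach the boundary of $\mathcal X$. For a single spin this happens whenever $2mq(s)<1$ for some $s$. One must exclude both mass on the boundary and currents through it. Theorem 1 does the first, and an optimal transport argument does the second (see Appendix C).

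**Theorem 2.** *Let $m\ge1$ and let $x^*$ lie in the interior of $\mathcal X$. Under ML the long-run law is unique, and it has density proportional to $e^{-2mD(q|\theta)}$ in $\theta$. For every $\nu=f(\cdot|\theta')$ in the family,*

$$\int\big[D(q|f)+D(f|\nu)\big]\,\pi(df)=D(q|\nu)+\frac{d}{2m}. \tag{10}$$

The density is the one predicted in [11], and it is a Diaconis–Ylvisaker conjugate prior [14]. For the family of all distributions on $\mathcal S$, it is the classical Dirichlet equilibrium of the Wright–Fisher model [15].

In that family $d=K-1$. Eq. (10) then shows that the bound $(K-1)/m$ given by Eqs. (7) and (8) cannot be improved by more than a factor of two. For every EF, the bound in terms of $V$ is sharp up to a factor $O(\log K)$.

***Closed-loop learning without a temperature***—. One might expect smoothness and a positive Fisher information to be an adequate substitute for calibration. They are not. Consider three independent spins $\sigma_i=\pm1$ whose fields lie on a helix:

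$$f_\xi(\sigma)\propto e^{\sum_ih_i(\xi)\sigma_i},\qquad h(\xi)=(\cos\xi,\ \sin\xi,\ \operatorname{arsinh}\operatorname{arsinh}\xi),\qquad\xi\in\mathbb R. \tag{11}$$

This family is analytic and identifiable, and its Fisher information is bounded away from zero and infinity. Let $\mathcal F$ be its closure.

**Theorem 3.** *Run ML in this model, with ties broken by any fixed rule. For every $m$ and every $q$, including $q$ in the family, every long-run law is carried by distributions in which $\sigma_3$ is deterministic.*

The external points do pull $h_3$ back. However, the helix winds so many times per unit of height that its length outweighs the pull for every $m$ (see Appendix D). By Theorem 1, fitting one extra parameter, the temperature, removes this collapse already at $m=1$. Examples in which iterated ML fails under data accumulation were given in [7].

***Discussion***—. The protection offered by a single external point comes from fitting the temperature. Exponential families do this automatically, and so does any energy-based model whose linear output layer is trained to stationarity. Theorem 1 needs no identifiability, smoothness or correct specification, and Theorem 3 shows that these three properties together do not suffice. The proof of Theorem 1 also allows the $m$ external points to have different laws with average $q$. It therefore covers a fixed real dataset that is reused at every generation.

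The results have limits. The temperature acts on whole configurations and is fitted to the data. It differs from the imposed sampling temperature of [5] and from the per-token temperature of an autoregressive model. Autoregressive and latent-variable models are covered only after a global tempering step, which may be expensive.

Avoiding collapse is also weaker than being accurate. Eq. (9) is informative only when $\log(n/m)$ exceeds $\kappa+w/m$. Eq. (10) shows that, even in a correctly specified EF, a small symmetrised divergence from $q$ requires $m\gg d$. Whether per-token temperatures suffice for $m=1$, and what replaces Eq. (7) on infinite state spaces, are questions we leave open.

## Appendix A: The entropy balance

Condition on the past and write $f=f_t$, $f'=f_{t+1}$ and $r=r_t$. By Eq. (4),

$$nD(f'|\nu)+\Omega_{t+1}=\sum_i\log\frac{f'(s^i)}{r(s^i)}+\sum_i\log\frac{r(s^i)}{\nu(s^i)}.$$

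Whatever the learner does, the first sum is at most its maximum over $\mathcal F$. Its conditional mean is therefore at most $w$. The conditional mean of the second sum is

$$\sum_s\big(Mf(s)+mq(s)\big)\log\frac{r(s)}{\nu(s)}=M\big[D(f|\nu)-D(f|r)\big]+m\big[D(q|\nu)-D(q|r)\big].$$

Drop the term $-MD(f|r)\le0$, use $M=n-m$, and average over the past. This gives

$$n\big\langle D(f_{t+1}|\nu)-D(f_t|\nu)\big\rangle+\big\langle mD(q|r_t)+mD(f_t|\nu)+\Omega_{t+1}\big\rangle\le mD(q|\nu)+w. \tag{A1}$$

All terms are finite, because $0\le D(\cdot|\nu)\le\kappa$, $0\le\Omega_{t+1}\le n\kappa$ and $r_t\ge mq/n$. On summing over $t<T$, the first term telescopes to at least $-n\kappa$. This proves Eq. (6).

For Eq. (8), fix $\epsilon>0$ and let
$$D_\epsilon(f)=\sum_sq(s)\log\frac{q(s)}{f(s)+\epsilon}.$$
Once $m/n\le\epsilon$ we have $D(q|r_t)\ge D_\epsilon(f_t)$. Both $D_\epsilon$ and $D(\cdot|\nu)$ are continuous on $\mathcal F$. Since $\Omega\ge0$ and $n/T\to0$, Eq. (6) yields
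$$\int\big[D_\epsilon(f)+D(f|\nu)\big]\,\pi(df)\le D(q|\nu)+w/m.$$
Monotone convergence as $\epsilon\downarrow0$ gives Eq. (8). By Eq. (7) the right side is finite, so $D(q|f)<\infty$ for $\pi$-almost every $f$. ∎

**The case $m=0$.** Take ML in the closure of Eq. (3), with ties broken by a fixed function of the sample, and let $\nu$ be uniform. This model is closed under tempering for all $\beta>0$, so $\Omega=0$. Eq. (4) then reads $MS(f_{t+1})=-\sum_i\log f_{t+1}(s^i)$. Hence
$$\langle S(f_{t+1})\,|\,f_t\rangle=S(f_t)-\frac{\gamma(f_t)}M,\qquad\gamma(f)=\Big\langle\max_{f'\in\mathcal F}\sum_i\log\frac{f'(s^i)}{f(s^i)}\Big\rangle_f\ge0.$$
It follows that $\sum_t\gamma(f_t)<\infty$ almost surely. For $t\ge1$ the process takes finitely many values, so eventually $\gamma(f_t)=0$. Considering the samples $(s,\dots,s)$ then shows that $f_t(s)=\max_{f\in\mathcal F}f(s)$ for every $s$ in the support of $f_t$. This support can be all of $\mathcal S$ only if $\mathcal F$ is a single distribution.

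## Appendix B: The overfitting constant

We prove Eq. (7). The second bound uses the standard method of peeling in Hellinger distance [16], arranged so that no factor depending on $n$ appears.

Let $\Lambda$ be the maximum in Eq. (5) and $\hat f$ the empirical distribution. Put $\chi^2=n\sum_s(\hat f(s)-r(s))^2/r(s)$, where sums involving $1/r$ run over the support of $r$. Independence and the concavity of $a(1-a)$ give $n\operatorname{Var}\hat f(s)\le r(s)(1-r(s))$. Therefore
$$\Lambda\le nD(\hat f|r)\le\chi^2,\qquad\langle\chi^2\rangle\le K-1,$$
which is the first bound.

If $V=0$, the model is a single distribution and $w=0$. Assume $V\ge1$.

**A Lipschitz majorant.** Let $g(a)=a-1$ for $0\le a\le1$ and $g(a)=\log a$ for $a\ge1$. Then $g$ is 1-Lipschitz and $\log a\le g(a)\le a-1$. For $0\le z\le1$,

$$e^{zg(a)}-1-zg(a)\le z^2(a-1)^2/2. \tag{B1}$$

For $a\le1$ this is Taylor's inequality. For $a\ge1$, the power series bounds the left side by $z^2(a-1-\log a)$, which is at most $z^2(a-1)^2/2$.

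Define
$$\delta_f=\|\sqrt f-\sqrt r\|_2,\qquad X_f=n\sum_s\big(\hat f(s)-r(s)\big)\,g\Big(\sqrt{f(s)/r(s)}\Big).$$
Since $\sum_sr\,g(\sqrt{f/r})\le\sum_s\sqrt{fr}-1=-\delta_f^2/2$, we have

$$\Lambda\le\sup_f\,(2X_f-n\delta_f^2). \tag{B2}$$

Independence and Eq. (B1) give the first inequality below, and Cauchy–Schwarz gives the second:

$$\log\langle e^{zX_f}\rangle\le nz^2\delta_f^2/2,\qquad|X_f-X_{f'}|\le\sqrt n\,\chi\,\|\sqrt f-\sqrt{f'}\|_2. \tag{B3}$$

**Nets.** Split $\mathcal F$ into $A_0=\{n\delta_f^2\le1\}$ and $A_j=\{2^{j-1}<n\delta_f^2\le2^j\}$ for $j\ge1$. On $A_j$, each coordinate $\sqrt{f(s)}$ lies in an interval of length $2\sqrt{2^j/n}$. Cut each of these $K$ intervals into $2K$ equal parts, using $K(2K-1)$ thresholds in total.

Sauer's lemma states that a class of VC dimension $V$ produces at most $(k+1)^V$ patterns on $k$ points. Hence at most $(2K^2)^V$ cells of this grid meet $A_j$. Choose one element of $A_j$ in each, and call the resulting set $\mathcal N_j$. Every $f\in A_j$ has some $f'\in\mathcal N_j$ with $\|\sqrt f-\sqrt{f'}\|_2\le\sqrt{2^j/(nK)}$. For this $f'$,
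$$2|X_f-X_{f'}|\le2\chi\sqrt{2^j/K}\le4\chi^2/K+2^{j-2}.$$

On $A_j$ we also have $n\delta_f^2\ge2^{j-1}-\frac12$. Eq. (B2) thus gives
$$\Lambda\le Y+\frac{4\chi^2}K+\frac12,\qquad Y=\sup_{j\ge0}\ \max_{f'\in\mathcal N_j}\big(2X_{f'}-2^{j-2}\big).$$
By Eq. (B3) with $z=1/8$,
$$\langle e^{Y/16}\rangle\le(2K^2)^V\sum_{j\ge0}e^{-2^j/128}\le7\,(2K^2)^V.$$
Jensen's inequality, with $K\ge2$ and $V\ge1$, now gives
$$\langle\Lambda\rangle\le16V\log(2K^2)+16\log7+\tfrac92\le48V\log K+36\le100\,V\log K.\qquad∎$$

Taking the closure of a family does not increase $V$. A shattering involves finitely many distributions. After a small increase of the thresholds all its inequalities are strict, so they persist under approximation.

## Appendix C: The stationary state

**The continuous time limit.** For a bounded function $F$ on the simplex, put $\mathcal L_MF(f)=n[\langle F(\hat f)\rangle-F(f)]$, where $\hat f$ is produced by step 1 from $f$. Uniformly in $f$, the increment $\hat f-f$ has mean $m(q-f)/n$, second moments
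$$\frac{f(s)\delta_{ss'}-f(s)f(s')}n+O(n^{-2}),$$
and third absolute moment $O(n^{-3/2})$.

Suppose $F$ is smooth near a compact set. Because $F$ is bounded, its second-order Taylor remainder at points of that set is $O(|\hat f-f|^3)$ for all $\hat f$. Thus, uniformly on that set,

$$\mathcal L_MF\to\mathcal LF=m\sum_s\big(q(s)-f(s)\big)\partial_sF+\frac12\sum_{s,s'}\big(f(s)\delta_{ss'}-f(s)f(s')\big)\partial_s\partial_{s'}F. \tag{C1}$$

If $F$ is bounded and $F(f_{t+1})=F(\hat f_t)$ at every step, telescoping gives

$$\int\mathcal L_MF\,d\pi_{M,T}=O(n/T)\to0. \tag{C2}$$

**Mean coordinates.** We use the following standard facts about a minimal EF on a finite set [17]. The map $f\mapsto x=\sum_sf(s)\phi(s)$ is a homeomorphism from the closure of the family onto $\mathcal X$. The ML fit has the same $x$ as the data. The interior of $\mathcal X$ corresponds to finite $\theta$, through the diffeomorphism $x=\nabla\log Z(\theta)$, whose Jacobian is the positive definite Fisher matrix $J$. There the entropy, as a function of $x$, satisfies $\nabla S=-\theta$ and $\nabla^2S=-J^{-1}$.

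Let $U(\theta)=2m[\log Z(\theta)-\theta\cdot x^*]+\text{const}$, which differs from $2mD(q|\theta)$ by a constant. It is convex, and it grows at least linearly because $x^*$ is interior. Choose the constant so that $\int e^{-U}d\theta=1$. Since $\nabla U=2m(x-x^*)$, for functions of $x$ Eq. (C1) reads

$$2\mathcal LF=\operatorname{tr}(J\nabla^2F)-\nabla U(\theta)\cdot\nabla F. \tag{C3}$$

Eq. (C2) applies to every bounded function of $x$.

**The boundary carries no mass.** Let $\pi$ be a long-run law. A member of $\mathcal F$ with $x\in\partial\mathcal X$ is supported on states whose $\phi(s)$ lie in a proper face. The distribution $q$ is not, since $x^*$ is interior. Such a member has $D(q|f)=\infty$, so $\pi(\partial\mathcal X)=0$ by Theorem 1.

By Eqs. (C1) and (C2),

$$\int\mathcal LF\,d\pi=0\qquad\text{for all }F\in C^\infty(\mathbb R^d). \tag{C4}$$

In the interior, $\mathcal L$ is elliptic with smooth coefficients. By elliptic regularity, $\pi$ has a smooth density $\pi(x)$ there.

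**Two inequalities.** First let $F$ be convex and Lipschitz on $\mathbb R^d$. The gradients of its mollifications converge boundedly almost everywhere to $\nabla F$. Their Hessians are positive semidefinite and converge almost everywhere to the Alexandrov Hessian $\nabla^2F$. Eq. (C4) and Fatou's lemma show that $\mathcal LF$ is integrable and

$$\int\mathcal LF\,d\pi\le0. \tag{C5}$$

Second, apply Eq. (A1) with uniform $\nu$ to one step from a fixed starting point. It gives $\mathcal L_MS+c\ge0$ on $\mathcal X$, where $c=m\log K+w$. Let $\zeta$ be continuous with compact support in the interior and $0\le\zeta\le1$. By Eqs. (C1) and (C2),
$$\int\zeta\,(\mathcal LS+c)\,d\pi=\lim\int\zeta\,(\mathcal L_MS+c)\,d\pi_{M,T}\le c.$$
Letting $\zeta\uparrow1$ shows that $\mathcal LS$ is integrable and

$$\int\mathcal LS\,d\pi\le0. \tag{C6}$$

**Identification of the law.** We adapt the transport argument used in [19] for log-concave measures and mirror Langevin sampling. It rests on the theorem of Brenier and McCann [18]: for compactly supported probability densities $\pi$ and $p$ on $\mathbb R^d$, there is a convex $F$ whose gradient maps $\pi$ to $p$, and any such $F$ satisfies
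$$\pi(x)=p(\nabla F(x))\det\nabla^2F(x)\qquad\pi\text{-almost everywhere}.$$

Apply this with $p=e^{-U}\mathbf 1_{\{|\theta|\le R\}}/c_R$, where $c_R$ is the normalising constant and $c_R\uparrow1$ as $R\to\infty$. We may take $F$ to be $R$-Lipschitz on $\mathbb R^d$, by replacing it with the supremum of its affine minorants of slope at most $R$.

The matrix $J\nabla^2F$ has non-negative eigenvalues, so $\operatorname{tr}(J\nabla^2F)-d\ge\log\det(J\nabla^2F)$. Using this and the convexity of $U$, we obtain $\pi$-almost everywhere

$$\begin{aligned}2\mathcal L(F+S)&=\operatorname{tr}(J\nabla^2F)-d-\nabla U(\theta)\cdot(\nabla F-\theta)\\&\ge\log\det(J\nabla^2F)+U(\theta)-U(\nabla F)\\&=\log\frac{\pi(x)\det J}{e^{-U(\theta)}}+\log c_R.\end{aligned}$$

The function $\tilde\pi(\theta)=\pi(x)\det J$ is the density of $\theta$ under $\pi$. Integrating and using Eqs. (C5) and (C6) gives $D(\tilde\pi|e^{-U})\le-\log c_R$. Letting $R\to\infty$ yields $\tilde\pi=e^{-U}$.

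Finally, for $f=f(\cdot|\theta)$ and $\nu=f(\cdot|\theta')$,
$$D(q|f)+D(f|\nu)-D(q|\nu)=(\theta-\theta')\cdot(x-x^*)=\frac{(\theta-\theta')\cdot\nabla U}{2m}.$$
Integration by parts against $e^{-U}$ gives Eq. (10). ∎

## Appendix D: The case of the helix

The magnetisation $\tanh h_3(\xi)$ is a homeomorphism from $\mathbb R$ onto $(-1,1)$. Hence $\xi$ is a continuous coordinate on the curve $\{f_\xi\}$, the curve is open in $\mathcal F$, and $\sigma_3$ is deterministic at all other points of $\mathcal F$. We show that a long-run law $\pi$ gives the curve no mass.

**Smoothness of the fit.** Suppose $\hat f\to f\in\mathcal F$, and let $f'$ be an ML fit to $\hat f$. For every $\xi$,
$$D(\hat f|f')\le D(\hat f|f_\xi)\to D(f|f_\xi),$$
and the infimum of the last expression over $\xi$ is zero. By Pinsker's inequality, $f'\to f$.

From now on primes denote derivatives in $\xi$. Put $l=\log f_\xi$ and
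$$c_i=\cosh^{-2}h_i,\qquad J=\sum_ic_ih_i'^2,\qquad\Gamma=\sum_ic_ih_i'h_i''.$$
Since $\langle l''\rangle=-J<0$, the implicit function theorem applies to the likelihood equation. Together with the continuity just proved, it shows that the ML estimate $\hat\xi(\hat f)$ is unique and smooth for $\hat f$ near the curve.

Let $G\in C_c^\infty(\mathbb R)$, regarded as a function on $\mathcal F$ that vanishes off the curve. Let $F(\hat f)$ be its value at the ML fit to $\hat f$. Then $F$ is bounded, is smooth near the curve, and vanishes near the other points of $\mathcal F$. It also equals $G$ on $\mathcal F$. Eqs. (C1) and (C2) therefore apply on all of $\mathcal F$ and give $\int\mathcal LF\,d\pi=0$.

**The generator.** The following is the classical bias expansion of ML [20]. Put $A=\sum_s(\hat f-f_\xi)l'$ and $B=\sum_s(\hat f-f_\xi)l''$. Expanding the likelihood equation gives
$$\hat\xi-\xi=\frac AJ+\frac{AB}{J^2}+\frac{\langle l'''\rangle A^2}{2J^3}+O(|\hat f-f_\xi|^3).$$

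From $l'=\sum_ih_i'(\sigma_i-\tanh h_i)$ we find $\langle l'l''\rangle=\Gamma$ and $\langle l'''\rangle=-\Gamma-J'$. Writing $E(\xi)=D(q|f_\xi)$, we also have
$$n\langle A\rangle=-mE',\qquad n\langle A^2\rangle\to J,\qquad n\langle AB\rangle\to\Gamma.$$
On the curve it follows that

$$\mathcal LF=\frac{G''}{2J}+\Big(\frac{\Gamma-J'}{2J^2}-\frac{mE'}J\Big)G'=\frac1{2\rho}\Big(\frac{\rho\,G'}J\Big)',\qquad\rho(\xi)=\exp\Big(\int_0^\xi\frac\Gamma J-2mE(\xi)\Big). \tag{D1}$$

Off the curve, $\mathcal LF=0$.

**The weight $\rho$ is not integrable.** Let $J_0$ and $\Gamma_0$ be the contributions of the first two spins:
$$J_0=c_1\sin^2\xi+c_2\cos^2\xi\ge\cosh^{-2}1,\qquad\Gamma_0=(c_1-c_2)\sin\xi\cos\xi.$$
The functions $c_1$ and $c_2$ are even and periodic. Thus $\Gamma_0/J_0$ is odd and periodic, and has a bounded primitive. Both $h_3'$ and $h_3''$ are $O(1/(1+|\xi|))$, so $\Gamma/J-\Gamma_0/J_0$ is integrable. Hence $\int_0^\xi\Gamma/J$ is bounded.

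Moreover $E\le2|h_3|+\text{const}$ and $e^{|h_3|}=O(\log(2+|\xi|))$. For some $c>0$ we therefore have
$$\rho(\xi)\ge c\,[\log(2+|\xi|)]^{-4m},$$
and $\rho$ has infinite integral over every half-line.

**Conclusion.** Write the restriction of $\pi$ to the curve as $\eta\rho$, where $\eta$ is a non-negative distribution on $\mathbb R$. By Eq. (D1), the identity $\int\mathcal LF\,d\pi=0$ for all $G$ says that $(\rho\eta'/J)'=0$. Hence $\eta'$ is a constant multiple of $J/\rho$, and $\eta$ is a smooth monotone function. If $\eta$ were positive at one point, it would be bounded below by a positive constant on a half-line, and $\pi$ would have infinite mass. So $\eta=0$, which proves Theorem 3. ∎
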